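# BOLT: Exact Minimax Regret for the Bandit On Large Transfer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Wu, Meng, Fu and Wang (2018) model the adaptive diffusion of sensitive information as a combinatorial semi-bandit. Each of its $M$ base-actions moves transmission probability between two of $m$ users. Their algorithm BLAG has an approximation-regret bound with leading term $\tilde O(\sigma M\sqrt T)$. We determine the minimax regret of this model up to an absolute constant. Suppose that a super-action has at most $K$ base-actions and loses at most $B$ per round. We propose **BOLT** (**B**andit **O**n **L**arge **T**ransfer sets), whose regret against the exact optimum is $O(\sigma\sqrt{mKT}+mB)$ whenever $T\ge m\lceil\ln 8M\rceil^9$. The bound has no logarithmic factor and does not grow with $M$. It holds for arbitrary transfer amounts and arbitrary validity constraints, and a lower bound matches both terms. The main tool is a convex regularizer under which any collection of pairwise differences of $m$ points behaves like $O(m)$ arms.

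## 1 Introduction

A platform can slow the spread of sensitive content by redirecting it towards users who are unlikely to pass it on. If the total transmission probability stays fixed, ordinary communication suffers little. The forwarding abilities of the users are unknown, however, and must be learnt from noisy feedback.

Lu et al. (2018) turned this task into a bandit problem over pairwise transfers of probability. Their main result bounds the approximation regret of BLAG by
$$
2c\sigma M\sqrt T+2B^\times\sqrt T+1,\qquad c\ge\sqrt{2\ln(2B^\times MT)},
$$
where $B^\times$ is the range of the objective and $M$ is of order $m^2$. Later work on linear semi-bandits gives the leading term $\tilde O(\sigma m\sqrt{KT})$ (Takemura et al. 2021). For $K=1$, phased elimination gives $\sigma\sqrt{mT\log M}$ up to iterated logarithms (Lattimore and Szepesvári 2020, Chapter 22).

These methods treat a base-action as an arbitrary vector, and pay for confidence either in all directions or for all base-actions. **We use the fact that a base-action is a difference of two points to avoid both costs.** Our bound concerns every system of transfers, including sparse, badly connected ones whose amounts range over many scales.

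The contributions are as follows.

- We construct a regularizer for an arbitrary system of pairwise differences of $m$ points. Its range and its sensitivity to estimation noise are both $O(m)$ on weight vectors of mass $O(m)$ (Theorem 1).
- We prove that BOLT has regret $O(\sigma\sqrt{mKT}+mB)$ once $T$ is nearly linear in $m$. A variant has the same leading term at every horizon, with a larger additive term (Theorem 2).
- We prove a matching lower bound under the original validity rule, for every $K\le m^2$ (Theorem 3).

## 2 Preliminary

### 2.1 Network Model

There are $m\ge2$ target nodes with an unknown degree vector $D\in\mathbb R^m$. The known vector $\beta_0\in[0,1]^m$ lists the original probabilities of transmitting to them.

### 2.2 Problem Statement

The learner seeks an admissible change $x$ of these probabilities, with coordinate sum zero, that minimizes $\langle D,\beta_0+x\rangle$. We write $B^\times$ for the range of $\langle D,\beta\rangle$ over all $\beta\in[0,1]^m$ with the same coordinate sum as $\beta_0$.

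Throughout, $|y|$ is the $\ell_1$ norm, $\|v\|$ is the Euclidean norm, and $\|v\|_W^2=v^\top Wv$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 3 Problem Formulation

### 3.1 The Bandit Model

- **Base-action.** There is a known set $E$ of $M$ vectors $b_e=w_e(\mathbf e_{i(e)}-\mathbf e_{j(e)})$, with $w_e>0$ and $i(e)\ne j(e)$. A pair of nodes may carry several of them.
- **Super-action.** A set $S\subseteq E$ is *valid* if $\beta_0+\sum_{e\in S}b_e\in[0,1]^m$. Our upper bounds allow any known nonempty family $\mathcal F$ of sets of size at most $K$. In particular, one may also impose the pairwise compatibility used by Lu et al.
- **Trial.** In each of $T$ rounds the learner plays some $S_t\in\mathcal F$.
- **Reward.** For each $e\in S_t$ the learner observes $\langle D,b_e\rangle$ plus $\mathcal N(0,\sigma^2)$ noise. We take the noises to be independent across base-actions and rounds. Smaller rewards are better.

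The learner knows $T$ and $\sigma>0$. It receives no initial estimates.

### 3.2 Learning Process

Identify sets with their indicator vectors, and let $\mathcal P=\operatorname{conv}\mathcal F$. For $p\in\mathcal P$ put
$$
x(p)=\sum_ep_eb_e,\qquad V(p)=\sum_ep_eb_eb_e^\top,\qquad \Delta(p)=\langle D,x(p)-x(S^*)\rangle,
$$
where $S^*$ is optimal in $\mathcal F$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta(S_t)$. Let $B=\max_{\mathcal P}\Delta$. For a family of valid sets, $B\le B^\times$. Put
$$
\Lambda=\lceil\ln 8M\rceil\ge3 .
$$

When working with a family or subfamily, we discard the base-actions that it never uses, but keep the values of $M,K,\Lambda$. Matrices act on the span $\mathcal H$ of the remaining base-actions, and $D$ is identified with its projection on $\mathcal H$. If none remain, the only choice is to play the empty set. For $W\succ0$, Cauchy–Schwarz gives
$$
\sum_ep_e\|b_e\|_{W^{-1}}\le\sqrt{K\operatorname{tr}(W^{-1}V(p))}.\tag{1}
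$$

## 4 Algorithm

BOLT first removes clearly bad choices. It then follows a regularized leader on what remains. We describe the regularizer, the sampling routine, and the full algorithm in that order.

### 4.1 Transfer Graphs

For an integer $r\ge2$ and a nonnegative vector $y$, define
$$
G_r(y)=\max_{\lambda\ge0}\Big\{\sum_ey_e\ln(y_e+\lambda)-r\lambda\Big\},\qquad \bar G_r(y)=G_r(y)-|y|\ln(|y|+r),
$$
with $0\ln0=0$. This behaves like a negative entropy that distinguishes only about $r$ large coordinates and pools the rest. For edge weights $y$ on a simple graph $\Gamma$, let $y^a$ be their restriction to the edges at vertex $a$, and put
$$
\psi_{\Gamma,r}(y)=\sum_a\bar G_r(y^a).
$$

**Definition 1.** A *difference system* is a family $u_e=\alpha_e(z_{i(e)}-z_{j(e)})$, $e\in E$, with $\alpha_e>0$ and $\|u_e\|\le1$. The points $z_1,\dots,z_m$ lie in a Euclidean space of dimension at most $m$. We write
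$$
(Uv)_e=\langle u_e,v\rangle,\qquad I_y=I+\sum_ey_eu_eu_e^\top .
$$

The coefficients $\alpha_e$ can have very different sizes, so we round the endpoints to nested nets. Let $X_s=\{z_1,\dots,z_m\}$ for all sufficiently negative integers $s$. Let $X_{s+1}$ be a maximal subset of $X_s$ with pairwise distances at least $2^{s+1}$. Give each point of $X_s\setminus X_{s+1}$ a parent in $X_{s+1}$ at distance less than $2^{s+1}$.

Let $\pi_s(z)$ be the first point of $X_s$ on the chain of parents starting at $z$. The path from $z$ to $\pi_s(z)$ has length less than $2^{s+1}$. Let $\mathcal O$ be the set of unit vectors along child–parent segments, in both directions. It has at most $2m$ elements.

Fix a level $l\ge1$ and put $r=2^l$. For each $e$, choose the integer $s=s(e)$ with $1/2<\alpha_e2^s\le1$, and set
$$
z_e^+=\pi_{s-l}(z_{i(e)}),\qquad z_e^-=\pi_{s-l}(z_{j(e)}),\qquad \tilde u_e=\alpha_e(z_e^+-z_e^-).
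$$
Summing along the two paths gives a nonnegative matrix $\kappa$ such that
$$
u_e-\tilde u_e=\frac4r\sum_{o\in\mathcal O}\kappa_{oe}\,o,\qquad \sum_o\kappa_{oe}\le1.\tag{2}
$$

**Definition 2.** The *transfer graph* $\Gamma_l$ is the simple graph formed by the edges $\{(z_e^+,s(e),+),(z_e^-,s(e),-)\}$, over all $e$ with $z_e^+\ne z_e^-$. For an edge $f$ of $\Gamma_l$, let $(Py)_f$ be the sum of $\alpha_e2^{s(e)}y_e$ over the base-actions that produce $f$.

Given a mass bound $Y$, the regularizer is
$$
\Psi_l(y)=\psi_{\Gamma_l,r}(Py)-\sum_{o\in\mathcal O}\ln\big(1+(\kappa y)_o\big),\qquad \Psi=\sum_{l=1}^{l_*}l^{-3}\Psi_l .\tag{3}
$$
Here $l_*$ is the least $l\ge1$ with $c_1l2^{-l}(m+Y)<1$, and $c_1$ is the absolute constant of Lemma 2.

### 4.2 Sampling in Limited Rounds

A *cover* of a family $\mathcal G\subseteq\mathcal F$ is a list of $2m$ members such that $A=\sum_iV(S_i)$ is nonsingular and
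$$
\operatorname{tr}(A^{-1}V(S))\le3\qquad\text{for all }S\in\mathcal G .
$$

Let $Q\subseteq\operatorname{conv}\mathcal G$ be compact and convex, and suppose it contains a point with all coordinates positive. Let $\mathrm{Des}(Q)$ maximize $\det V(p)$ on $Q$. First-order optimality gives the Kiefer–Wolfowitz inequality
$$
\operatorname{tr}\big(V(\mathrm{Des}(Q))^{-1}V(p)\big)\le m\qquad(p\in Q).\tag{4}
$$

For $p\in\operatorname{conv}\mathcal G$ and real $n>0$, the routine $\mathrm{Batch}_{\mathcal G}(p,n)$ has three steps.

1. List $24\Lambda$ copies of a cover of $\mathcal G$, together with $\lceil2n\rceil$ independent draws from a distribution on $\mathcal G$ with mean $p$.
2. Let $W$ be the sum of $V(S)$ over the list. If $W\not\succeq nV(p)$, redraw the list without playing it.
3. Play the accepted list, and return the least-squares estimate of $D$ from these observations alone.

### 4.3 The Bandit Algorithm

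The exploration procedure has two modes. The *set mode* deletes super-actions, while the *convex mode* only adds linear constraints to $\mathcal P$. Put
$$
J=\Big\lfloor\log_2\frac{T}{m\Lambda}\Big\rfloor,\qquad \delta_j=\frac{m2^j}{T},\qquad \epsilon_j=\sigma\sqrt{6K2^{-j}\ln(2M/\delta_j)} .
$$

**Algorithm 1: Exploration procedure.** Start with $\mathcal F_0=\mathcal F$ and $Q_0=\mathcal P$. For $j=0,\dots,J$:

1. In set mode, play a cover of $\mathcal F_j$ exactly $2^j$ times, and let $\hat D$ be the least-squares estimate from these plays. In convex mode, let $\hat D=\mathrm{Batch}_{\mathcal F}(\mathrm{Des}(Q_j),m2^j)$.
2. Say that $p\in Q_j$ survives if $\langle\hat D,x(p)\rangle\le\min_{p'\in Q_j}\langle\hat D,x(p')\rangle+2\epsilon_j$.
3. In set mode, let $\mathcal F_{j+1}$ consist of the surviving members of $\mathcal F_j$, and let $Q_{j+1}=\operatorname{conv}\mathcal F_{j+1}$. In convex mode, let $\mathcal F_{j+1}=\mathcal F$, and let $Q_{j+1}$ consist of all surviving points.

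Return $(\mathcal G,Q)=(\mathcal F_{J+1},Q_{J+1})$.

Every $Q_j$ contains a positive point. In set mode, take the barycenter. In convex mode, move slightly from the previous empirical minimizer towards a positive point of $Q_{j-1}$.

For the exploitation procedure, let $c_0$ be the absolute constant of Theorem 1, and put
$$
p^\circ=\mathrm{Des}(Q),\qquad \tau=\sqrt{m/K},\qquad N=\Lambda^6,\qquad Y=3m\sqrt\Lambda,\qquad \gamma=6c_0+4 .
$$
Write $\tilde p=(1-1/\Lambda)p+p^\circ/\Lambda$ and $\nu_e(p)=\|b_e\|_{V(p)^{-1}}$.

**Algorithm 2: Exploitation procedure.** Start with $q_0=p^\circ$. For epochs $k=0,\dots,\lceil\log_2\Lambda\rceil$:

1. Set $T_k=2^kT/\Lambda$, $n=T_k/N$, $\eta=\sigma^{-1}\sqrt{n/N}$, and
$$
\rho_e=\tau+\nu_e(p^\circ)+\nu_e(q_k),\qquad u_e=\frac{V(q_k)^{-1/2}b_e}{\rho_e},\qquad y(p)_e=\tau\rho_ep_e .
$$
The $u_e$ form a difference system, with $z_i$ equal to $V(q_k)^{-1/2}$ applied to the projection of $\mathbf e_i$ on $\mathcal H$.
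2. Build $\Psi$ by (3), and put
$$
F(y)=\Psi(y)+\frac1\Lambda\sum_ey_e\ln\frac{y_e}Y+(c_0+2)(m+|y|).
$$
3. Set $\hat D_0=\mathrm{Batch}_{\mathcal G}(q_k,n)$ and $\zeta_0=0$.
4. For $t=1,\dots,N$, compute
$$
\Theta_t(e)=\sum_{s=0}^{t-1}\Big(\frac{\eta\langle\hat D_s,b_e\rangle}{\rho_e}+\frac{c_0}N-\zeta_s(e)\Big),\qquad
p_t=\arg\min_{p\in Q}\{\langle\Theta_t,y(p)\rangle+F(y(p))\},
$$
$$
\hat D_t=\mathrm{Batch}_{\mathcal G}\Big(\frac{q_k+p_t}2,\,2n\Big),\qquad \zeta_t(e)=\frac{\gamma\,\nu_e(\tilde p_t)}{N\rho_e}.
$$
5. Set $q_{k+1}=\tilde p_t$ for a uniformly random $t\in\{1,\dots,N\}$.

The bonus $\zeta_t$ favors poorly measured base-actions. It ensures that the next reference design $q_{k+1}$ measures $S^*$ well on average.

**Algorithm 3: BOLT.** Run Algorithm 1, then Algorithm 2, and stop after $T$ trials. If $T<m\Lambda$, play arbitrarily.

### 4.4 Complexity

BOLT updates its policy $O(\Lambda^7+\ln T)$ times. The convex mode accesses $\mathcal F$ through linear optimization, convex optimization over $\mathcal P$ with $O(\ln T)$ added constraints, and decomposition of points of $\mathcal P$ into vertices. The set mode needs these operations on the surviving subfamilies. We treat them as exact. They can be computationally hard for general families, so our guarantee is statistical, and we do not claim BLAG's linear time per round.

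## 5 Regret Analysis

All proofs are in the Appendix.

### 5.1 Time-Limited Regret Bound of BOLT

The analysis rests on the following property of the regularizer. Its constant does not depend on $M$, $Y$ or the coefficients $\alpha_e$.

**Theorem 1.** There is an absolute constant $c_0$ with the following property. For every difference system, $\Psi$ is continuous and convex on $\mathbb R_{\ge0}^E$, smooth on the interior, and satisfies
$$
|\Psi(y)|\le c_0(m+|y|).
$$
Moreover, if $y>0$, $|y|\le Y$, and $H\succeq\nabla^2\Psi(y)$ is positive definite, then
$$
\operatorname{tr}\big(I_y^{-1}U^\top H^{-1}U\big)\le c_0(m+|y|).
$$

Theorem 1 follows from two lemmas. They show that level $l$ controls all directions except an exponentially small fraction.

**Lemma 1.** Let $\Gamma$ be a simple graph with $n_\Gamma$ vertices. The function $\psi=\psi_{\Gamma,r}$ is continuous, convex, and smooth at positive weights, and $|\psi(y)|\le n_\Gamma+C|y|\ln r$. For each $y>0$ there is a subspace of vertex functions $\phi$, of codimension at most $(8n_\Gamma+2|y|)/r$, on which $f_{\{a,a'\}}=\phi_a+\phi_{a'}$ satisfies
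$$
\langle f,h\rangle^2\le104\Big(\sum_ey_ef_e^2\Big)\,h^\top\nabla^2\psi(y)h\qquad\text{for all }h .
$$

**Lemma 2.** There is an absolute constant $c_1$ with the following property. Each $\Psi_l$ is continuous, convex, and smooth at positive weights, and $|\Psi_l(y)|\le c_1l(m+|y|)$. For each $y>0$ there is a subspace of vectors $v$, of codimension at most $c_1l2^{-l}(m+|y|)$, on which
$$
\langle Uv,h\rangle^2\le c_1\,(v^\top I_yv)\,h^\top\nabla^2\Psi_l(y)h\qquad\text{for all }h .
$$

The next two lemmas turn Theorem 1 into a regret bound.

**Lemma 3.** Every family $\mathcal G$ has a cover. The routine $\mathrm{Batch}_{\mathcal G}(p,n)$ plays at least $n$ rounds. Given its accepted list, its output has law $\mathcal N(D,\sigma^2W^{-1})$ with $W\succeq nV(p)$. Its expected regret is at most
$$
4n\Delta(p)+50m\Lambda\max_{\mathcal G}\Delta .
$$

We call the first term the *nominal regret* of the batch and the second its *overhead*.

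**Lemma 4.** Let $B_Q=\max_Q\Delta$. Algorithm 2 schedules at least $T$ rounds in at most $2\Lambda^7$ batches. Its total nominal regret is always at most $CTB_Q$. If $S^*\in Q$, its expected total nominal regret is at most
$$
C\big(\sigma\sqrt{mKT}+TB_Q/\Lambda\big).
$$

**Theorem 2 (main result).** For every set of base-actions, every family $\mathcal F$ and every $D$, the following hold.

(a) If $T\ge m\Lambda^9$, then BOLT in set mode satisfies
$$
R_T\le C\big(\sigma\sqrt{mKT}+mB\big).
$$

(b) For every $T\ge1$, BOLT in convex mode satisfies
$$
R_T\le C\sigma\sqrt{mKT}+CmB\Lambda(\Lambda^7+\ln T).
$$

Neither mode needs to know $B$.

### 5.2 Optimality of the Derived Regret

**Theorem 3.** Let $m\ge4$, $1\le K\le m^2$ and $T\ge1$ be integers, and let $\sigma,\bar B>0$. There are a vector $\beta_0$ and at most $m^2$ distinct base-actions, whose valid super-actions have size at most $K$, with the following property. For every policy, some positive integer vector $D$ with $B^\times\le\bar B$ forces
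$$
R_T\ge c\min\big\{\bar BT,\ \sigma\sqrt{mKT}+m\bar B\big\}.
$$

The bound $R_T\le BT$ is trivial. Hence, over instances with $M\le m^2$ and $B^\times\le\bar B$, and for $T\ge m\lceil\ln8m^2\rceil^9$, the minimax regret is
$$
\Theta\Big(\min\big\{\bar BT,\ \sigma\sqrt{mKT}+m\bar B\big\}\Big).
$$

The table compares leading terms when $M\asymp m^2$ and $\sigma=1$.

| Method | Leading term | Scope |
|---|---|---|
| BLAG (Lu et al. 2018) | $m^2\sqrt{T\log(B^\times mT)}$ | approximation regret |
| Audibert, Bubeck and Lugosi (2014) | $m\sqrt{KT}$ | bounded rewards |
| Takemura et al. (2021) | $\tilde O(m\sqrt{KT})$ | general features |
| Wen, Kveton and Ashkan (2015) | $\tilde O(K\sqrt{mT})$ | Bayes regret |
| Phased elimination | about $\sqrt{mT\log m}$ | $K=1$ |
| **BOLT and Theorem 3** | $\Theta(\sqrt{mKT})$ | every $K\le m^2$ |

The empty set is valid, so the optimal reward is nonpositive. Our regret therefore bounds the $\alpha$-regret of Lu et al. for every $\alpha\in(0,1]$. Our additive term $mB$ is at most their $B^\times\sqrt T$ once $T\ge m^2$. At shorter horizons Theorem 3 shows that it is unavoidable without the initial estimates that they assume.

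## 6 Related Works

The diffusion model is due to Lu et al. (2018), and Wu et al. continue its study. Unstructured semi-bandits are treated by Audibert, Bubeck and Lugosi (2014) and Kveton et al. (2015). Wen, Kveton and Ashkan (2015) and Takemura et al. (2021) allow linear features and are the closest general results. Qin and Zhang (2026) allow general function classes, with a bound that grows as $\sqrt M$. Gopalan (2027) obtains log-free regret $O(d\sqrt T)$ for general $d$-dimensional linear bandits. For summed rewards in our model, that rate corresponds to $\sigma m\sqrt{KT}$.

Several of our ingredients are known.

- Algorithm 1 is phased elimination with optimal design (Lattimore and Szepesvári 2020), carried over to semi-bandit feedback. See also Wagenmaker, Katz-Samuels and Jamieson (2021). Its analysis alone would leave a factor $\sqrt{\log M}$.
- Covers come from the exchange method for determinant maximization (Fedorov 1972; Madan et al. 2019).
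- Removing a logarithm by changing the regularizer goes back to Audibert and Bubeck (2009).
- Bonuses that cancel a comparator-dependent term appear in Lee et al. (2020) and Zimmert and Lattimore (2022). Abernethy et al. (2014) analyze potentials by Gaussian smoothing.
- Nested nets are standard (Har-Peled and Mendel 2006). The threshold in $G_r$ is a smooth analogue of the water-filling used by Nikolov (2015).

To our knowledge, Theorem 1 and the resulting log-free bound are new, even for $K=1$.

## 7 Conclusion

For bandits over pairwise transfers, the optimal noise-dependent regret is $\sigma\sqrt{mKT}$, however many transfers are available. BOLT attains this term together with the optimal additive term $mB$ when $T\ge m\Lambda^9$. We have not optimized the constants or the exponent 9. The exact rate at shorter horizons, and a practical implementation, remain open.

## Appendix

### Proof of Lemma 1

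**One vertex.** Write $G=G_r$, $\bar G=\bar G_r$ and $d=|y|$. Let $y>0$. The expression defining $G$ is strictly concave in $\lambda$, with derivative $\sum_ey_e/(y_e+\lambda)-r$. If $y$ has at most $r$ coordinates, the maximizer is $\lambda=0$. Otherwise it is the unique positive root, which depends smoothly on $y$. In both cases, with $\chi_e=\lambda/(y_e+\lambda)$,
$$
\sum_e\chi_ey_e=r\lambda.\tag{5}
$$
Thus $\lambda\le d/r$. Restricting the maximum to this interval shows that $G$ is continuous on the closed orthant.

Implicit differentiation gives
$$
h^\top\nabla^2G\,h=\sum_e\frac{(1+\chi_e)h_e^2}{y_e+\lambda}+\frac{\big(\sum_e\chi_e^2h_e\big)^2}{\sum_e\chi_e^2y_e},\tag{6}
$$
where the last term is absent if $\lambda=0$.

The identity $G(ty)=tG(y)+td\ln t$ implies $\nabla^2G(y)\,y=\mathbf 1$. For $h^\circ=h-(\mathbf 1^\top h/d)\,y$, it follows that
$$
h^{\circ\top}\nabla^2G\,h^\circ=h^\top\nabla^2G\,h-(\mathbf 1^\top h)^2/d .
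$$
The second derivative of $d\ln(d+r)$ is $(1-\vartheta)/d$, where $\vartheta=r^2/(d+r)^2$. Therefore
$$
h^\top\nabla^2\bar G\,h=\vartheta\,h^\top\nabla^2G\,h+(1-\vartheta)\,h^{\circ\top}\nabla^2G\,h^\circ .\tag{7}
$$
This is always at least $h^{\circ\top}\nabla^2G\,h^\circ\ge0$, so $\bar G$ is convex. If $d\le r$, it is also at least $\frac14h^\top\nabla^2G\,h$.

Since $d\ln(d+\lambda)-r\lambda\le d\ln d$, we have $G\le d\ln d$. Taking $\lambda=d/r$ gives $G\ge d\ln(d/r)-d$. Also $d\ln(1+r/d)\le d\ln(1+r)+1$. Hence $-1-Cd\ln r\le\bar G\le0$. Summing over vertices proves the bound on $|\psi|$.

**A spectral inequality.** Fix positive edge weights $y$. Let $\lambda_a$ and $\chi_{ae}$ be the quantities above at vertex $a$. For each edge $e=\{a,a'\}$, name the endpoints so that $\lambda_a\le\lambda_{a'}$, and say that $a$ *owns* $e$. Then $\chi_{ae}\le\chi_{a'e}$.

Put $\hat y_e=\chi_{a'e}y_e$, and let $\hat d_a$ be the weighted degrees for $\hat y$. By (5), every vertex has $\hat d_a\ge r\lambda_a$. Moreover,
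$$
\hat y_e\le y_e,\qquad \hat y_e\le\lambda_{a'}\le\hat d_{a'}/r .
$$
On the vertices with $\hat d_a>0$, let $\Xi$ be the symmetric matrix with entry $\hat y_e/\sqrt{\hat d_a\hat d_{a'}}$ for each edge. Then
$$
\|\Xi\|_F^2\le\frac2r\sum_{a:\,\hat d_a>0}\ \sum_{e\text{ owned by }a}\frac{\hat y_e}{\hat d_a}\le\frac{2n_\Gamma}r .
$$
So at most $8n_\Gamma/r$ eigenvalues of $\Xi$ are below $-1/2$.

Require the vector $(\hat d_a^{1/2}\phi_a)_a$ to be orthogonal to the corresponding eigenvectors. The quadratic form of $I+\Xi$ at this vector equals $\sum_e\hat y_ef_e^2$. Consequently,
$$
\sum_ar\lambda_a\phi_a^2\le\sum_a\hat d_a\phi_a^2\le2\sum_ey_ef_e^2 .\tag{8}
$$

**Splitting $f$ among the vertices.** For $e=\{a,a'\}$ owned by $a$, put
$$
\xi_e=f_e-\chi_{ae}^2\phi_a-\chi_{a'e}^2\phi_{a'}=(1-\chi_{ae}^2)f_e-(\chi_{a'e}^2-\chi_{ae}^2)\phi_{a'} .
$$
We have $0\le\chi_{a'e}^2-\chi_{ae}^2\le\chi_{a'e}^2(1-\chi_{ae}^2)$ and $1-\chi_{ae}^2\le2y_e/(y_e+\lambda_a)$. Thus
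$$
(y_e+\lambda_a)\xi_e^2\le8y_e\big(f_e^2+\chi_{a'e}\phi_{a'}^2\big).\tag{9}
$$

For any vertex $a$ and incident edge $e$, let
$$
f_e^{(a)}=\chi_{ae}^2\phi_a+\xi_e\mathbf 1\{a\text{ owns }e\}.
$$
Then $\langle f,h\rangle=\sum_a\langle f^{(a)},h^a\rangle$. By (5), (6) and Cauchy–Schwarz, every vector $h'$ on the edges at $a$ satisfies
$$
\langle f^{(a)},h'\rangle^2\le\mathcal E_a\,h'^\top\nabla^2G(y^a)h',\qquad
\mathcal E_a=r\lambda_a\phi_a^2+\sum_{e\text{ owned by }a}(y_e+\lambda_a)\xi_e^2 .
$$
By (5), (9) and (8),
$$
\sum_a\mathcal E_a\le8\sum_ey_ef_e^2+9\sum_ar\lambda_a\phi_a^2\le26\sum_ey_ef_e^2 .
$$

At most $2|y|/r$ vertices have $|y^a|>r$. At each of them impose the further linear condition $\langle f^{(a)},y^a\rangle=0$ on $\phi$. There we may take $h'=(h^a)^\circ$ without changing the inner product. At the other vertices take $h'=h^a$. In both cases (7) gives
$$
\langle f^{(a)},h^a\rangle^2\le4\mathcal E_a\,h^{a\top}\nabla^2\bar G(y^a)h^a .
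$$
Cauchy–Schwarz over the vertices completes the proof. ∎

### Proof of Lemma 2

**Size of the transfer graph.** For $s=s(e)$ we have $\|z_{i(e)}-z_{j(e)}\|\le1/\alpha_e<2^{s+1}$. Hence
$$
\|z_e^+-z_e^-\|<2^{s+1}+2^{s-l+2}\le2^{s+2}.
$$
So if $(z,s,\pm)$ is a vertex of $\Gamma_l$, then $z\in X_{s-l}$ has a distinct companion in $X_{s-l}$ at distance less than $2^{s+2}$.

If such a point $z$ lies in $X_{s+3}$, its companion does not. Distinct points of $X_{s+3}$ cannot share a companion. For each $s$, the number of such points is therefore at most $2\,\#(X_{s-l}\setminus X_{s+3})$. A point belongs to this difference for at most $l+3$ values of $s$. Counting both signs gives
$$
n_{\Gamma_l}\le4(l+3)m .
$$
Since $|Py|\le|y|$ and $|\kappa y|\le|y|$, Lemma 1 gives the regularity, convexity and size bound for $\Psi_l$.

**The rounding error.** Put $\bar y=\kappa y$. Require $\langle o,v\rangle=0$ whenever $\bar y_o>r$. This imposes at most $|y|/r$ conditions. The quadratic form
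$$
\Omega(v)=r^{-2}\sum_{o:\,\bar y_o\le r}(1+\bar y_o)^2\langle o,v\rangle^2
$$
has trace at most $2(2m+|y|)/r$. At most that many further conditions ensure $\Omega(v)\le\|v\|^2$.

For such $v$, (2) and Cauchy–Schwarz give
$$
\sum_ey_e\langle u_e-\tilde u_e,v\rangle^2\le\frac{16}{r^2}\sum_o\bar y_o\langle o,v\rangle^2\le16\|v\|^2,\tag{10}
$$
$$
\Big(\sum_eh_e\langle u_e-\tilde u_e,v\rangle\Big)^2\le16\|v\|^2\sum_o\frac{(\kappa h)_o^2}{(1+\bar y_o)^2}.\tag{11}
$$
The last sum is the Hessian form of the second term of $\Psi_l$.

**The rounded vectors.** Define $\phi_{(z,s,\pm)}=\pm2^{-s}\langle z,v\rangle$, which is linear in $v$. Let $f$ be the corresponding edge function on $\Gamma_l$. Then
$$
\sum_eh_e\langle\tilde u_e,v\rangle=\langle f,Ph\rangle .
$$
Using $\alpha_e2^{s(e)}>1/2$ and (10),
$$
\sum_{e'\in\Gamma_l}(Py)_{e'}f_{e'}^2\le2\sum_ey_e\langle\tilde u_e,v\rangle^2\le64\,v^\top I_yv .
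$$
Require $\phi$ to lie in the subspace of Lemma 1 for the weights $Py$. Then $\langle f,Ph\rangle^2$ is at most $Cv^\top I_yv$ times the Hessian form of the first term of $\Psi_l$. Together with (11), this proves the inequality. We have imposed at most $Cl(m+|y|)/r$ conditions in total. ∎

### Proof of Theorem 1

The regularity, convexity and size bound follow from Lemma 2 and $\sum_ll^{-2}<\infty$.

Put $\mathcal M=U^\top H^{-1}U$. Since $H\succeq l^{-3}\nabla^2\Psi_l(y)$, every $v$ in the level-$l$ subspace satisfies
$$
v^\top\mathcal Mv=\sup_{h\ne0}\frac{\langle Uv,h\rangle^2}{h^\top Hh}\le c_1l^3\,v^\top I_yv .
$$
By the min–max principle, at most $c_1l2^{-l}(m+|y|)$ eigenvalues of $I_y^{-1/2}\mathcal MI_y^{-1/2}$ exceed $c_1l^3$. By the choice of $l_*$, none exceeds $c_1l_*^3$. There are at most $m$ eigenvalues, so their sum is at most
$$
c_1m+c_1^2(m+|y|)\sum_{l\ge1}l(l+1)^32^{-l}\le C(m+|y|).\qquad∎
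$$

### Proof of Lemma 3

Start with any list of $2m$ members whose matrix $A$ is nonsingular. Some member $S_i$ has $\operatorname{tr}(A^{-1}V(S_i))\le1/2$, and removing it at most halves the determinant. If some $S$ violates the cover condition, adding $S$ then multiplies the determinant by at least $4$. Each such exchange at least doubles $\det A$, so the process ends at a cover.

We use the matrix Chernoff inequality (Tropp 2012) in the following form. Suppose that independent $d\times d$ matrices satisfy $0\preceq Z_i\preceq\varrho I$ and $\sum_i\mathbb EZ_i=I$. Then
$$
\Pr\Big\{\lambda_{\min}\Big(\sum_iZ_i\Big)\le\tfrac12\Big\}\le d\,e^{-1/(8\varrho)}.
$$

For a proposed list, $\bar W=\mathbb EW=24\Lambda A+\lceil2n\rceil V(p)$. Every summand satisfies $V(S)\preceq3A\preceq\bar W/(8\Lambda)$. Since $\dim\mathcal H\le M$, with probability at least $1-Me^{-\Lambda}\ge1/2$ we have
$$
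W\succeq\bar W/2\succeq nV(p).
$$

Gaps are nonnegative, so conditioning on acceptance at most doubles the expected regret of the random draws. They cost at most $2\lceil2n\rceil\Delta(p)$, and the covers take $48m\Lambda$ rounds. This gives the regret bound. The list is fixed before its noise is observed, which gives the Gaussian law. ∎

### Proof of Lemma 4

There are at most $\Lambda$ epochs, each with $N+1$ batches. The last epoch has $T_k\ge T$, and $\sum_kT_k\le4T$. This proves the counting claims and the bound $CTB_Q$.

Now suppose $S^*\in Q$. Fix an epoch and condition on the history before it. Write $y_t=y(p_t)$ and $y^*=y(S^*)$, and put
$$
\bar\Delta_k=\frac1N\sum_{t=1}^N\Delta(p_t),\qquad \omega_k=\frac\tau m\sum_{e\in S^*}\nu_e(q_k).
$$

**Step 1: the potential.** We have $V(q_k)\succeq V(p^\circ)/\Lambda$. So (1) and (4) give
$$
|y(p)|\le2m+m\sqrt\Lambda\le Y\quad(p\in Q),\qquad |y^*|\le m(2+\omega_k),\qquad \omega_0\le1 .
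$$
For $|y|\le Y$,
$$
0\le-\sum_ey_e\ln\frac{y_e}Y\le|y|\ln\frac{MY}{|y|}\le2\Lambda|y|+m .
$$
By Theorem 1, therefore,
$$
0\le F(y)\le(2c_0+2)(m+|y|).\tag{12}
$$

Define $\Phi(\Theta)=\min_{y\in y(Q)}\{\langle\Theta,y\rangle+F(y)\}$, and let $y[\Theta]$ be the unique minimizer. It is positive, because $y(Q)$ contains a positive point and the entropy has slope $-\infty$ at zero.

Since $\nabla^2F(y)\succeq\Lambda^{-1}\operatorname{diag}(1/y_e)$, the function $F$ is $1/(\Lambda Y)$-strongly convex in $\ell_1$ on $y(Q)$. Hence $\nabla\Phi(\Theta)=y[\Theta]$, and
$$
|y[\Theta]-y[\Theta']|\le3m\Lambda^{3/2}\|\Theta-\Theta'\|_\infty .\tag{13}
$$
The definition of $\Phi$ also gives
$$
\Phi(\Theta')\ge\Phi(\Theta)+\langle\Theta'-\Theta,y[\Theta']\rangle .\tag{14}
$$

**Step 2: the increments.** Put
$$
Z=V(q_k),\qquad g_t=\eta Z^{1/2}(\hat D_t-D),\qquad \mu_e=\frac{\eta\langle D,b_e\rangle}{\rho_e}+\frac{c_0}N .
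$$
With $\Theta_0=0$, we have $\Theta_{t+1}=\Theta_t+\mu+Ug_t-\zeta_t$ for $0\le t\le N$.

Because $\rho_e\ge\tau$, we have $I_{y_t}\preceq I+Z^{-1/2}V(p_t)Z^{-1/2}$. Given the past and the accepted list, Lemma 3 shows that $g_t$ is a centered nondegenerate Gaussian. Its covariance $\Sigma_t$ satisfies $\Sigma_0\preceq I/N$ and $\Sigma_t\preceq I_{y_t}^{-1}/N$ for $t\ge1$. In particular,
$$
\mathbb E\|Ug_t\|_\infty\le\sqrt{2\ln(2M)/N}\le\sqrt2\,\Lambda^{-5/2}.\tag{15}
$$

**Step 3: the noise.** In Steps 3 and 4, fix $t\ge1$ and condition on the past and on the accepted list. Let $\varphi(v)=\Phi(\Theta_t+Uv)$. By (13), the map $v\mapsto y[\Theta_t+Uv]$ is Lipschitz, so it is differentiable almost everywhere.

At a point of differentiability, let $y'$ be its value and $h$ its derivative in direction $w$. Put $H=\nabla^2F(y')$. Adding the first-order optimality conditions at two nearby points and passing to the limit gives $h^\top Hh\le-\langle Uw,h\rangle$. Cauchy–Schwarz then yields
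$$
-w^\top\nabla^2\varphi\,w=-\langle Uw,h\rangle\le w^\top\mathcal Mw,\qquad \mathcal M=U^\top H^{-1}U .
$$

Let $L=\sum_e|y'_e-y_{t,e}|\,u_eu_e^\top$. Then $I_{y'}\preceq I_{y_t}+L$ and $\operatorname{tr}L\le|y'-y_t|$. The entropy term gives $\mathcal M\preceq\Lambda I_{y'}\preceq\Lambda(I_{y_t}+L)$. By Theorem 1,
$$
\begin{aligned}
\operatorname{tr}(I_{y_t}^{-1}\mathcal M)
&=\operatorname{tr}\big((I_{y_t}+L)^{-1}\mathcal M\big)+\operatorname{tr}\big([I_{y_t}^{-1}-(I_{y_t}+L)^{-1}]\mathcal M\big)\\
&\le\operatorname{tr}(I_{y'}^{-1}\mathcal M)+\Lambda\operatorname{tr}(I_{y_t}^{-1}L)\\
&\le c_0(m+|y_t|)+(c_0+\Lambda)|y'-y_t| .
\end{aligned}
$$

The gradient of $\varphi$ is Lipschitz, so Gaussian integration by parts gives
$$
\mathbb E\varphi(g_t)-\varphi(0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma_t\nabla^2\varphi(\sqrt s\,g_t)\big)\,ds .
$$
At $v=\sqrt s\,g_t$, (13) and (15) give $\mathbb E|y'-y_t|\le Cm/\Lambda$. Consequently,
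$$
\mathbb E\,\Phi(\Theta_t+Ug_t)\ge\Phi(\Theta_t)-\frac{c_0|y_t|+Cm}N .\tag{16}
$$

**Step 4: the bonus.** From $V(\tilde p_t)\succeq V(p^\circ)/\Lambda$ we get $\|\zeta_t\|_\infty\le\gamma\sqrt\Lambda/N$. From $V(\tilde p_t)\succeq V(p_t)/2$ and (1) we get $\langle\zeta_t,y_t\rangle\le\sqrt2\,\gamma m/N$.

Let $y''=y[\Theta_t+Ug_t-\zeta_t]$. By (13) and (15), $\mathbb E|y''-y_t|\le Cm/\Lambda$. Hence $\mathbb E\langle\zeta_t,y''\rangle\le Cm/N$.

Apply (14) to the increment $-\zeta_t$, then (16), then (14) to the increment $\mu$. The result is
$$
\mathbb E\,\Phi(\Theta_{t+1}-\mu)\ge\Phi(\Theta_t-\mu)+\langle\mu,y_t\rangle-\frac{c_0|y_t|+Cm}N .\tag{17}
$$

**Step 5: one epoch.** By (12) and (15), $\mathbb E\Phi(\Theta_1-\mu)=\mathbb E\Phi(Ug_0)\ge-Cm$. Also,
$$
\langle\mu,y(p)\rangle=\eta\tau\langle D,x(p)\rangle+c_0|y(p)|/N .
$$
Summing (17) therefore gives
$$
\mathbb E\,\Phi(\Theta_{N+1}-\mu)\ge\eta\tau\,\mathbb E\sum_{t=1}^N\langle D,x(p_t)\rangle-Cm .
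$$

For an upper bound, evaluate the minimum at $y^*$, which is fixed during the epoch. The noises have mean zero. The random choice of $q_{k+1}$ gives $\mathbb E\sum_t\langle\zeta_t,y^*\rangle=\gamma m\,\mathbb E\omega_{k+1}$. Thus
$$
\mathbb E\,\Phi(\Theta_{N+1}-\mu)\le N\eta\tau\langle D,x(S^*)\rangle+c_0|y^*|+F(y^*)-\gamma m\,\mathbb E\omega_{k+1}.
$$
Combine the two bounds, use (12) and $3c_0+2=\gamma/2$, and divide by $m$:
$$
\frac{\mathbb E\bar\Delta_k}{\sigma\sqrt{mK/T_k}}+\gamma\,\mathbb E\omega_{k+1}\le\frac\gamma2\,\omega_k+C .\tag{18}
$$

**Step 6: all epochs.** Both terms on the left of (18) are nonnegative, and $\omega_0\le1$. Taking full expectations and using induction gives
$$
\mathbb E\omega_k\le C,\qquad \mathbb E\bar\Delta_k\le C\sigma\sqrt{mK/T_k}.
$$
The nominal regret of epoch $k$ is at most $8T_k(\Delta(q_k)+\bar\Delta_k)$. Moreover,
$$
T_0\Delta(q_0)\le TB_Q/\Lambda,\qquad \mathbb E\Delta(q_{k+1})\le\mathbb E\bar\Delta_k+B_Q/\Lambda .
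$$
Summing over the geometric sequence $T_k$ proves the lemma. ∎

### Proof of Theorem 2

If $T<m\Lambda$, part (b) follows from $R_T\le BT$. Otherwise, since gaps are nonnegative, it suffices to bound the regret of the full schedule without stopping it at time $T$.

In either mode, the information matrix $W$ of stage $j$ of Algorithm 1 satisfies $\operatorname{tr}(W^{-1}V(p))\le3\cdot2^{-j}$ for all $p\in Q_j$. Say that the stage *fails* if some base-action in use has
$$
|\langle\hat D-D,b_e\rangle|>\sigma\|b_e\|_{W^{-1}}\sqrt{2\ln(2M/\delta_j)} .
$$
This has conditional probability at most $\delta_j$. If the stage does not fail, (1) shows that every point of $Q_j$ is evaluated to within $\epsilon_j$.

Let $B_j=\max_{Q_j}\Delta$, which is nonincreasing in $j$. Put $\hat B_0=B$ and $\hat B_{j+1}=4\epsilon_j$. If no stage before $j$ fails, then $S^*\in Q_j$ and $B_j\le\hat B_j$.

Let $B_{\rm f}=\hat B_j$ if $j$ is the first failing stage, and let $B_{\rm f}=0$ if no stage fails. Then $B_j\le\hat B_j+B_{\rm f}$ for every $j$.

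We have $T/(2m\Lambda)<2^J\le T/(m\Lambda)$ and $\ln(2M/\delta_j)\le C\Lambda(1+J-j)$. It follows that
$$
T\,\mathbb EB_{\rm f}\le\sum_{j=0}^Jm2^j\hat B_j\le mB+C\sigma\sqrt{mKT},\qquad
\frac{T\hat B_{J+1}}\Lambda\le C\sigma\sqrt{mKT}.\tag{19}
$$

Apart from batch overhead, Algorithm 1 costs at most $4\,\mathbb E\sum_jm2^jB_j$. By Lemma 4, the expected nominal regret of Algorithm 2 is at most
$$
C\Big(\sigma\sqrt{mKT}+\frac{T\hat B_{J+1}}\Lambda+T\,\mathbb EB_{\rm f}\Big).
$$
By (19), both quantities are $O(\sigma\sqrt{mKT}+mB)$.

It remains to add the overhead. In set mode it arises only in Algorithm 2, where $\max_{\mathcal G}\Delta=B_{J+1}$. For $T\ge m\Lambda^9$ it is at most
$$
100m\Lambda^8B_{J+1}\le100\,TB_{J+1}/\Lambda,
$$
and (19) proves (a). In convex mode it is at most $50m\Lambda B(2\Lambda^7+J+1)$, which proves (b). ∎

### Proof of Theorem 3

It suffices to obtain the bounds $c\min\{\bar BT,\sigma\sqrt{mKT}\}$ and $c\bar B\min\{T,m\}$ on separate instances.

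Each construction has a gap parameter $\epsilon>0$. All base-actions transfer the same amount $w\le1/m$, chosen so that $\epsilon/w$ is an integer. Unless stated otherwise, $\beta_0(i)=0$ and $D_i=2\epsilon/w$. We use
$$
B^\times\le|\beta_0|\,\big(\max_iD_i-\min_iD_i\big).
$$
The valid families below are closed under taking subsets, so imposing pairwise compatibility changes nothing.

**Stars.** Take $k\le m/4$ disjoint stars, each with $a=\lfloor m/k\rfloor-1\ge\max\{3,m/(2k)\}$ leaves. Each center has $\beta_0=w$ and can transfer $w$ to any of its leaves. A valid set uses at most one transfer per star.

Independently in each star, choose a uniformly random hidden leaf and give it degree $\epsilon/w$. Then $B^\times\le k\epsilon$. Each star costs $\epsilon$ in every round in which its hidden transfer is not played.

Fix one star and the hidden leaves of the others. Let $\Pr_j$ be the law of the interaction when leaf $j$ is hidden, and let $\Pr_0$ be the law when this star has no hidden leaf. Let $N_j$ count the plays of transfer $j$. The chain rule gives
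$$
\mathrm{KL}({\Pr}_0\,\|\,{\Pr}_j)=\frac{\epsilon^2\,\mathbb E_0N_j}{2\sigma^2}.
$$
By Pinsker's inequality and $\sum_jN_j\le T$,
$$
\frac1a\sum_j\mathbb E_jN_j\le\frac Ta+\frac{T\epsilon}{2\sigma}\sqrt{\frac Ta}.
$$
If $K\le m/4$, take $k=K$ and $\epsilon=\min\{\bar B/k,\frac\sigma2\sqrt{a/T}\}$. The right side is at most $7T/12$. The average regret is therefore at least
$$
\tfrac5{12}k\epsilon T\ge c\min\{\bar BT,\sigma\sqrt{mKT}\}.
$$

For the additive term, with any $K$, take $k=1$ and $\epsilon=\bar B$. The laws $\Pr_j$ and $\Pr_0$ agree until transfer $j$ is first played. So the hidden transfer has been played by round $t$ with probability at most $t/a$. The average regret is at least
$$
\bar B\sum_{t\le T}(1-t/a)_+\ge c\bar B\min\{T,m\}.
$$

**Complete bipartite graphs.** Let $m/4<K\le m^2$. Take $k=\lfloor m/4\rfloor$ sinks and $h=\min\{\lfloor K/k\rfloor,\lfloor m/2\rfloor\}$ sources. Then $k\ge m/8$ and $K/24\le hk\le K$.

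Each source has $\beta_0=kw$ and can transfer $w$ to every sink. All subsets of these $hk$ transfers are valid. Give the sinks independent uniformly random degrees in $\{\epsilon/w,3\epsilon/w\}$, where
$$
\epsilon=\min\Big\{\frac{\bar B}{2hk},\ \frac{\sigma}{2\sqrt{hT}}\Big\}.
$$
Then $B^\times\le2hk\epsilon\le\bar B$. Each wrongly included or wrongly omitted transfer costs $\epsilon$.

Changing the degree of one sink changes the law of the interaction by KL divergence at most $2Th\epsilon^2/\sigma^2\le1/2$. The total variation distance is thus at most $1/2$. Every inclusion decision is therefore wrong with probability at least $1/4$, and the average regret is at least
$$
\tfrac14hk\epsilon T\ge c\min\{\bar BT,\sigma\sqrt{mKT}\}.\qquad∎
$$

## References

- Abernethy, J.; Lee, C.; Sinha, A.; and Tewari, A. 2014. Online linear optimization via smoothing. *COLT*.
- Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
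- Audibert, J.-Y.; Bubeck, S.; and Lugosi, G. 2014. Regret in online combinatorial optimization. *Mathematics of Operations Research*.
- Fedorov, V. 1972. *Theory of Optimal Experiments*. Academic Press.
- Gopalan, A. 2027. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- Har-Peled, S., and Mendel, M. 2006. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*.
- Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Lee, C.-W.; Luo, H.; Wei, C.-Y.; and Zhang, M. 2020. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.
- Lu, Y.; Wu, X.; Meng, J.; Fu, L.; and Wang, X. 2018. BLAG: Bandit on large action set graph. arXiv:1809.02711.
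- Madan, V.; Singh, M.; Tantipongpipat, U.; and Xie, W. 2019. Combinatorial algorithms for optimal design. *COLT*.
- Nikolov, A. 2015. Randomized rounding for the largest simplex problem. *STOC*.
- Qin, H., and Zhang, C. 2026. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Takemura, K.; Ito, S.; Hatano, D.; Sumita, H.; Fukunaga, T.; Kakimura, N.; and Kawarabayashi, K. 2021. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Wagenmaker, A.; Katz-Samuels, J.; and Jamieson, K. 2021. Experimental design for regret minimization in linear bandits. *AISTATS*.
- Wen, Z.; Kveton, B.; and Ashkan, A. 2015. Efficient learning in large-scale combinatorial semi-bandits. *ICML*.
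- Wu, X.; Fu, L.; Long, H.; Yang, D.; Lu, Y.; Wang, X.; and Chen, G. Adaptive diffusion of sensitive information in online social networks. *IEEE Transactions on Knowledge and Data Engineering*.
- Zimmert, J., and Lattimore, T. 2022. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.
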